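# From Two Hypotheses to Many: A Square-Root Law for Nonparametric Discrimination under Average Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test sequence must be attributed to one of $M$ unknown distributions, each represented by a training sequence. All sequences are i.i.d. and have length $n$. Li et al. defined the *discrimination capacity* as the largest exponential rate at which $M$ can grow with $n$ while the average error probability vanishes. We determine this capacity, in the worst case over instances, for every fixed class of distributions and every fixed notion of pairwise separation. If length $n_2$ suffices for two hypotheses, then length $O(n_2\sqrt{\log M})$ suffices for $M$ hypotheses, at any fixed average error under a known prior. The constant does not depend on the class. The capacity is therefore zero if the binary problem is unsolvable and infinite otherwise, in which case $2^{o(n^2)}$ hypotheses can be discriminated. The result covers composite hypotheses with subexponentially many members. We also exhibit classes for which the factor $\sqrt{\log M}$ is necessary. The test comes from a minimax argument and is not claimed to be computationally efficient.

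## I. Introduction

Information theory measures a channel by how fast the number of distinguishable messages grows with the block length. Li, Wang, Bucci, Liang, Chen and Varshney [1] brought this viewpoint to nonparametric hypothesis testing, where each hypothesis is known only through training data. They asked which tests can distinguish $M=2^{nD}$ hypotheses from sequences of length $n$, and at which rates $D$. They obtained positive rates for the maximum mean discrepancy (MMD) and the Kolmogorov–Smirnov (KS) distance by bounding the probability of confusing two hypotheses and summing over the competitors.

That argument is available for any problem. If two hypotheses can be told apart with length $n_2$, then repetition and a union bound handle $M$ hypotheses with length $O(n_2\log M)$. When the error must be small under every single hypothesis, this order cannot be improved in general (Section IV).

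We show that for the average error, which is the criterion of [1], the factor $\log M$ can always be replaced by $\sqrt{\log M}$. No distance, smoothness or dimension is assumed, and the distributions need not be estimable. The gain comes from the training sequences of the *other* hypotheses. They show what two blocks from a common source look like in the population at hand, and thereby teach the test how to compare sequences.

### A. Main Contributions

- For every class and separation relation with $n_2<\infty$, and every known prior, some test has average error at most $2\exp(-cn/(n_2\sqrt{\ln M}))$, where $c$ is an absolute constant. Each hypothesis may contain up to $e^{cn/n_2}$ distributions.
- Consequently, the worst-case discrimination capacity of a fixed model is zero or infinite. It is infinite exactly when $n_2<\infty$.
- There are models, with $n_2$ of any prescribed order, in which both the training and the test length must be $\Omega(n_2\sqrt{\ln M})$. The square-root law is thus optimal as a general statement.

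### B. Related Work

**Classification from training sequences:** The problem goes back to Ziv [2] and Gutman [3], and was extended to large alphabets in [4]. Binary classification is closely tied to two-sample testing [5], [6], and our Lemma 1 is a version of that reduction.

Sharp high-confidence bounds are known for particular classes [7], [8]. Consider distributions on $s$ letters with probabilities $O(1/s)$, separated by $\epsilon$ in total variation. Binary error $1/M$ then requires length of order $(\sqrt{s\log M}+\log M)/\epsilon^2$ [8]. A square root already appears here, but the linear term eventually dominates. The recent treatment of several candidates in [9] uses pairwise comparisons and loses a factor $O(\log M)$. We know of no earlier bound that is sublinear in $\log M$ for arbitrary models.

**Many hypotheses:** Growing numbers of classes have been studied for biometric identification [10], Gaussian models [11], [12], the identification of many distributions at once [13], and training with one example per class [14]. These works assume a specific model or ask a different question.

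**Information-theoretic tools:** We use the known fact that revealing a random number of variables decorrelates the others [15]–[17]. Our coupling lemma is related to Austin's theorem [18], which decomposes a law on $n$ coordinates with dual total correlation $o(n)$ into near-product laws. We need a statement about two coordinates only, but with information of order $n^2$. Its proof uses conditionally independent copies, as in Zhang and Yeung [19], and the idea that stable predictors leak little information [20]. Conditioning on an unlabeled pool of samples is in the spirit of [21], and the final amplification is a form of boosting [22].

## II. Problem Formulation

### A. Nonparametric Hypothesis Testing in a General Model

A *model* is a set $\mathcal Q$ of distributions on a measurable space $\mathcal X$, together with a symmetric relation that declares certain pairs of distinct members *separated*. In [1], separation means that the squared MMD or the KS distance exceeds a threshold $D_O$. We assume nothing about the relation.

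An *instance* consists of clusters $\mathcal P_m=\{p_{m,1},\dots,p_{m,M_m}\}\subseteq\mathcal Q$ for $m=1,\dots,M$, such that members of different clusters are separated. Put $K=\max_m M_m$. Each *source* $\sigma=(m,i)$ supplies a training sequence of $n$ i.i.d. samples from $p_\sigma$. A source drawn from a prior $\pi$ supplies a test sequence of $n$ further i.i.d. samples. Given that source, all samples are independent.

A test may be randomized. It knows the model, the cluster sizes and $\pi$, but not the instance. It must name the cluster of the test sequence, and $P_e$ is its error probability averaged over $\pi$. Unlike [1], we do not restrict the diameters of the clusters, but we will bound $K$.

**Definition 1.** Take $K=1$ and uniform priors. Let $n^*(M)$ be the least $n\ge1$ for which there are tests with $P_e\le1/3$ on every instance with at most $M$ hypotheses, and let $n_2=n^*(2)$. A rate $D$ is *achievable* if there are tests with $P_e\to0$ uniformly over instances with at most $2^{nD}$ hypotheses. The *discrimination capacity* $\bar D$ is the supremum of the achievable rates.

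This is the worst-case form of the definition in [1], whose achievability bounds are also uniform over instances. Information is measured in nats unless stated otherwise.

### B. Connection to Channel Coding

For finite-valued random variables, write
$$\imath(U;V|W)=\ln\frac{P(U,V|W)}{P(U|W)P(V|W)}$$
for the information density. Regard a training sequence $X$ as a codeword and a test sequence $Y$ as the channel output. If the hypotheses are drawn independently from a known ensemble, threshold decoding succeeds when $\imath(X;Y)$ is well above $\ln M$, as in [10].

Our problem differs in two ways. First, this channel has memory: each training sample can interact with each test sample, which gives $n^2$ interactions. Second, there is no ensemble, since the instance is arbitrary and unknown. The first difference explains the square root. The second is the main difficulty of the proof.

### C. Preliminaries: Verifiers and Known Distributions

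Fix $\gamma=10^{-9}$.

**Lemma 1.** *If $n_2<\infty$, there are $n_1=O(n_2)$ and $T:\mathcal X^{n_1}\times\mathcal X^{n_1}\to\{0,1\}$ with the following property. On independent i.i.d. inputs from $p$ and $q$, we have $\Pr\{T=1\}\ge1-\gamma$ if $p=q$, and $\Pr\{T=1\}\le\gamma$ if $p$ and $q$ are separated.*

*Proof.* Let $f(x_1,x_2,y)$ be the probability that a binary test of length $n_2$ with error at most $1/3$ outputs the first hypothesis. For independent $x,x'\sim p^{n_2}$ and $y,y'\sim q^{n_2}$, consider
$$\tfrac12+\tfrac14\big[f(x,y,x')-f(y,x,x')+f(y,x,y')-f(x,y,y')\big]\in[0,1].$$
Its mean is $1/2$ if $p=q$. For separated $p,q$, its mean is the average of the success probabilities on the instances $(p,q)$ and $(q,p)$, hence at least $2/3$. Average a constant number of independent copies, set $T=1$ if the result is below $7/12$, and apply Hoeffding's inequality. ∎

We call $T$ a *verifier* and a group of $n_1$ samples a *symbol*. A family $(T,p_1,\dots,p_M)$, with the $p_m$ distributions of symbols, is *verifiable* if for independent $x\sim p_m$ and $y\sim p_{m'}$,
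$$\Pr\{T(x,y)=1\}\ge1-\gamma\ \ (m=m'),\qquad \Pr\{T(x,y)=1\}\le\gamma\ \ (m\ne m').$$

For known distributions, the square-root law has a short proof.

**Proposition 1.** *For a known verifiable family and a uniform hypothesis $h$, the optimal test on $2n$ symbols has $P_e\le\sqrt{\ln M}/n$.*

*Proof.* Call the symbols $X^n,Y^n$. The two halves are independent given $h$, so
$$\ln M\ge I(X^n;Y^n)=\sum_{s,t=0}^{n-1}I(X_{s+1};Y_{t+1}|X^s,Y^t).$$
Fix $s,t$ and draw $h'$ from the posterior given $(X^s,Y^t)$. Making $X_{s+1}$ and $Y_{t+1}$ conditionally independent amounts to drawing $Y_{t+1}$ from $p_{h'}$. This lowers the mean of $T(X_{s+1},Y_{t+1})$ by at least $(1-2\gamma)\Pr\{h'\ne h\}\ge(1-2\gamma)P_e$. By Pinsker's inequality, each of the $n^2$ terms is at least $P_e^2$. ∎

This argument fails for unknown distributions. Two posterior draws then belong to different instances and need not be separated, and the unknown parameter has unbounded entropy.

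## III. Main Results

### A. A Test for Arbitrary Models

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Consider any model with $n_2<\infty$, any $M\ge2$, cluster sizes with $K\le e^{cn/n_2}$, and any known prior. Then there is a test that satisfies, on every instance,*
$$P_e\le2\exp\left(-\frac{c\,n}{n_2\sqrt{\ln M}}\right).$$

*Proof.* See Appendix A. ∎

The main step is a list decoder. With $O(k)$ symbols per sequence, it reduces $e^{k^2}$ candidates to $e^{O(k)}$, after which pairwise comparisons suffice.

**Lemma 2.** *There are absolute constants $c_1>0$ and $\beta,C_1,k_1\in\mathbb N$ with the following property. Let $k\ge k_1$ be an integer, $N=\beta k$ and $M\le e^{k^2}$. There is a randomized rule that takes $2N$ training symbols per hypothesis and $N$ test symbols, sees only the values of $T$ on pairs of them, and lists at most $e^{C_1k}$ hypotheses. For every verifiable family, a uniformly chosen true hypothesis is listed with probability at least $c_1$.*

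*Proof.* See Appendices B and C. ∎

The rule creates the missing ensemble. It pools the symbols, hides their labels, and reveals the labels of some reference hypotheses. Given this side information, the data of two further hypotheses are almost independent, so threshold decoding applies. If the information density were too small, a coupling lemma would produce pairs of *different* hypotheses whose fresh symbols pass the verifier, which is impossible.

**Corollary 1.** *Every model satisfies $n^*(M)\le Cn_2\sqrt{\ln M}$ for $M\ge2$, with $C$ absolute. For a fixed model,*
$$\bar D=\begin{cases}\infty,&n_2<\infty,\\0,&n_2=\infty.\end{cases}$$
*If $n_2<\infty$, the error can be made to vanish, under any known priors, whenever $\ln M=o(n^2)$ and $\ln K=o(n)$.*

*Proof.* Any positive achievable rate makes $n_2$ finite by Definition 1. The rest follows from Theorem 1. ∎

**Remark 1.** Countably many hypotheses are also covered. Let $K=1$ and let the known prior have finite entropy $\mathcal H$. The hypotheses with $\ln(1/\pi_m)>\mathcal H/\varepsilon$ have total mass at most $\varepsilon$, and at most $e^{\mathcal H/\varepsilon}$ others remain. Length $O\big(n_2\sqrt{1+\mathcal H/\varepsilon}\,\ln(2/\varepsilon)\big)$ therefore gives $P_e\le2\varepsilon$.

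### B. Upper Bound on the Number of Hypotheses

Fix $\theta\in(0,1]$. For a symmetric $d\times d$ matrix $A$ over $\mathbb F_2$, let $p_A$ output a blank with probability $1-\theta$. Otherwise it outputs $(u,Au)$, with $u$ uniform in $\mathbb F_2^d$. Let $\mathcal Q_\theta$ consist of all the $p_A$, over all $d\ge1$, with any two distinct members separated.

**Theorem 2.** *The model $\mathcal Q_\theta$ has $n_2=\Theta(1/\theta)$. Take $M\ge2$ equiprobable hypotheses with $K=1$, training length $n'$ and test length $n$. Every test has, on some instance,*
$$P_e\ge1-\frac{\theta\min(n,n')\big\lceil\sqrt{6\log_2M}\,\big\rceil+2}{\log_2M}.$$
*Hence $n^*(M)=\Theta(n_2\sqrt{\ln M})$, with absolute constants.*

*Proof.* See Appendix D. ∎

**Remark 2.** Since $c$ is absolute, Theorem 1 also applies to models that change with $n$. Every rate remains achievable if $n_2=o(\sqrt n)$. This condition is sharp: for $\theta=n^{-1/2}$, Theorem 2 excludes all rates $D>6$.

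### C. Sequences of Unequal Length

By discarding samples, Theorem 1 holds with $n$ equal to the shortest length. Theorem 2 shows that nothing better is true in general. In $\mathcal Q_\theta$, unlimited training data do not compensate for a short test sequence, and an unlimited test sequence does not compensate for short training sequences.

## IV. Examples

**MMD and KS separation.** The bounds of [1] with $M=2$ give $n_2<\infty$ for the KS distance and for the MMD with a bounded kernel, for every $D_O>0$. Both capacities are therefore infinite.

**Distributions that cannot be estimated.** Take all laws $\mathcal N(\mu,I_d)$ in all dimensions. Call two laws of the same dimension separated if $\|\mu-\mu'\|^2\ge\sqrt d$. Estimating $\mu$ to this accuracy needs order $\sqrt d$ samples, which is unbounded over the model. However, the inner product of two independent differences of $m$-sample means has mean $\|\mu-\mu'\|^2$ and variance $4d/m^2+4\|\mu-\mu'\|^2/m$. Chebyshev's inequality gives $n_2=O(1)$, so Theorem 1 applies.

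**From verification to identification.** Suppose a black-box comparator decides whether two samples come from the same individual. Suppose its error is at most $1/3$ for every individual and every pair of individuals. Majority voting turns it into a verifier. Using only its outputs, one can identify a uniformly chosen individual among $M$, with probability $0.99$, from $O(\sqrt{\ln M})$ independent samples per sequence.

**Averaging is essential.** Let $p_0$ be the point mass at $0$, and let $p_j$ be uniform on $\{0,j\}$ for $j\ge1$, with all pairs separated. Then $n_2<\infty$. Assign $p_0,\dots,p_{M-1}$ to the $M$ labels at random, and let the test sequence come from $p_0$. Given the data, the correct label is uniform among those with an all-zero training sequence, of which there are about $M2^{-n}$. The maximal error thus tends to one if $M2^{-n}\to\infty$. No argument that bounds the error under each hypothesis uniformly can prove Theorem 1.

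## V. Conclusion

Under the average error criterion, the binary problem decides the discrimination capacity of a fixed model. Once it is solvable, $e^{\Omega(n^2)}$ hypotheses can be handled at any fixed error level, and for some models no more.

Two questions remain open. Our test is not efficient and its constants are very large, so a practical version would be valuable. Also, at a fixed rate $D$ our bound decays exponentially in $\sqrt n$, so it does not replace the exponential bounds of [1] at low rates. We do not know whether every model with $n_2<\infty$ has a positive error exponent at every rate.

## Appendix

### A. Proof of Theorem 1

Apply Lemma 1, so that each sequence has $\bar n=\lfloor n/n_1\rfloor$ symbols. Put
$$k=\max\{k_1,\lceil\sqrt{\ln M}\rceil\},\qquad N=\beta k,\qquad J=\lfloor\bar n/(6N)\rfloor.$$
We may assume that $J$ exceeds a large absolute constant, since otherwise the claimed bound is at least one for small $c$. Discard the sources with $\pi_\sigma<2^{-J}/(MK)$. Their total mass is at most $2^{-J}$.

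**Building a list.** There are $J$ rounds. Each uses $3N$ fresh symbols of every training sequence and $N$ fresh test symbols. Each source has a score, initially $v_0(\sigma)=0$.

In round $j$, group the sources $\sigma=(m,i)$ by the triple $\big(i,\lfloor\log_2(1/\pi_\sigma)\rfloor,v_{j-1}(\sigma)\big)$. A group contains at most one source from each cluster, so it is a verifiable family. For each group, give $2N$ training symbols per member to the rule of Lemma 2 and fix its randomness. This yields a map from blocks of $N$ symbols to lists.

Let $q_j(\sigma)$ be the conditional probability that the map of $\sigma$'s group lists $\sigma$ on a fresh block from $p_\sigma$. Apply this map to the remaining $N$ training symbols of $\sigma$. Let $V_j(\sigma)$ indicate that $\sigma$ is listed, and set $v_j=v_{j-1}+V_j$. Finally, apply every group's map to the test block of this round. Let $\mathcal L$ be the union of these test lists over all groups and rounds.

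Write $\langle\cdot\rangle=\mathbb E\sum_\sigma\pi_\sigma(\cdot)$, with the sum over retained sources. Within a group, the score is constant and the weights differ by a factor of at most two. By Lemma 2, the expected weighted fraction of a group with $V_j=1$, given the past, is at least $c_1/2$. Hence
$$\langle2^{-v_J}\rangle\le(1-c_1/4)^J.$$
Given the past and the maps of round $j$, the variable $(1-q_j)^22^{V_j}$ has mean $(1-q_j)^2(1+q_j)\le1$. Therefore $\langle2^{v_J}\prod_j(1-q_j)^2\rangle\le1$. By Cauchy–Schwarz, the true source is retained but missing from $\mathcal L$ with probability
$$\Big\langle\prod_j(1-q_j)\Big\rangle\le(1-c_1/4)^{J/2}.$$
Also, for $J$ large and $c$ small,
$$|\mathcal L|\le J^2K\big(J+\log_2(MK)+1\big)e^{C_1k}\le e^{\bar n/4}.$$

**Choosing from the list.** Every sequence still has $\tilde n=\lfloor\bar n/2\rfloor$ unused symbols. Pair those of a listed source with those of the test sequence, and accept the source if $T=1$ on a majority of the pairs. The true source is rejected with probability at most $2^{\tilde n}\gamma^{\tilde n/2}\le e^{-\tilde n}$. The same bound holds for accepting a given source from a wrong cluster. Output the cluster of any accepted source. Then
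$$P_e\le2^{-J}+(1-c_1/4)^{J/2}+(1+e^{\bar n/4})e^{-\tilde n}\le e^{-c'J}$$
for an absolute $c'>0$. Since $J=\Omega\big(n/(n_2\sqrt{\ln M})\big)$, the theorem follows. ∎

### B. A Coupling Lemma for Exchangeable Sequences

In Appendices B and C, all information quantities concern finite-valued variables. Constants in $O(\cdot)$ are absolute, and $o(1)$ is uniform as $k\to\infty$. We take $k$ large and fix
$$\delta=10^{-3},\qquad\eta=10^{-8}.$$

**Lemma 3.**

*(a) For every conditional law $\tilde P$ and $\tau\ge0$, $\Pr\{P(U|W)<e^{-\tau}\tilde P(U|W)\}\le e^{-\tau}$. In particular, $\Pr\{\imath(U;V|W)<-\tau\}\le e^{-\tau}$, and the negative part of an information density has mean at most one.*

*(b) For every event $\mathcal E$ of positive probability,*
$$I(U;V|W,\mathcal E)\le\mathbb E[\imath(U;V|W)\mid\mathcal E]+\ln(1/\Pr\mathcal E).$$

*(c) If $0\le f\le f_{\max}$, then $\mathbb E_{P_1}f\le2\mathbb E_{P_2}f+2f_{\max}\min\{D_{KL}(P_1\|P_2),D_{KL}(P_2\|P_1)\}$.*

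*Proof.* Part (a) is Markov's inequality for $\tilde P/P$. For (b), let $P'$ be the law given $\mathcal E$. The left side is at most
$$\mathbb E'\ln\frac{P'(U|V,W)}{P(U|W)}=\mathbb E'\,\imath(U;V|W)+\mathbb E'\ln\frac{P'(U|V,W)}{P(U|V,W)},$$
and the last term is at most $D_{KL}(P'\|P)\le\ln(1/\Pr\mathcal E)$. For (c), use $P_1\le2P_2+2(\sqrt{P_1}-\sqrt{P_2})^2$, and note that $\sum(\sqrt{P_1}-\sqrt{P_2})^2$ is at most either divergence. ∎

Write $\xi\preceq\xi'$ if $\xi\le\xi'+O(k)$ outside an event of probability $o(1)$. By (a), a bounded number of terms can be dropped from a chain-rule expansion, up to $\preceq$. For example, both $\imath(U;V|W)$ and $\imath(U;V'|V,W)$ are $\preceq\imath(U;V,V'|W)$.

For a tuple $z$ of length $2N$, let $z^{\mathrm L}$ and $z^{\mathrm R}$ be its halves.

**Lemma 4.** *There are absolute constants $\beta,C_0\in\mathbb N$ such that the following holds for large $k$. Let $N=\beta k$ and $0\le\ell\le k^2$. Let $Z=(Z_1,\dots,Z_{2N})$ be exchangeable with law $P$, and suppose that*
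$$\Pr\{\imath(Z^{\mathrm L};Z^{\mathrm R})>\ell\}\le\eta.$$
*Then $P$ has a coupling with itself of the form $Q(z,z')=\phi(z^{\mathrm L},z'^{\mathrm L})P(z)P(z')$ such that:*

1. *the law of $(z_{N+1},z'_{N+1})$ under $Q$ is within total variation $\delta$ of the law of $(Z_1,Z_2)$;*
2. *$Q\{\phi\le e^{\ell+C_0k}\}\ge1/4$.*

*Proof.* Put $\nu=2k/\eta$, $b=10^5\nu$ and $N=b+6\nu$, which defines $\beta$. A *block* is a tuple of distinct coordinates of $Z$. For a block $A$, let $P(\cdot|A)$ be the conditional law of any one coordinate outside it.

**Step 1: a stable predictor.** Take a block $X$ of length $\nu$ in the left half and a block $Y$ of length $2\nu$ in the right half. The variables $\xi_s=\imath(X_{s+1};Y|X^s)$, $0\le s<\nu$, sum to $\imath(X;Y)\preceq\imath(Z^{\mathrm L};Z^{\mathrm R})$. So outside an event of probability $\eta+o(1)$,
$$k\,\#\{s:\xi_s>k\}\le2k^2+\sum_s\xi_s^-.$$
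By Lemma 3(a), some $s$ has $\Pr\{\xi_s>k\}\le\eta+2k/\nu+o(1)\le3\eta$. Fix this $s$, and put $x=X_{s+1}$ and $A_1=X^s$.

For $0\le j<2\nu$, define
$$\epsilon_j=1-\sum_v\sqrt{P(Y_{j+1}=v|A_1,Y^j,x)\,P(Y_{j+1}=v|A_1,Y^j)}.$$
Given $(x,A_1,Y^j)$, the mean of $\exp\big(-\frac12\imath(x;Y_{j+1}|A_1,Y^j)\big)$ is $1-\epsilon_j\le e^{-\epsilon_j}$. These densities sum to $\xi_s$, so $\mathbb E\exp(\sum_j\epsilon_j-\xi_s/2)\le1$. Thus $\sum_j\epsilon_j\le2k$ outside an event of probability $3\eta+e^{-k}$. Since $0\le\epsilon_j\le1$, some $j\in[\nu,2\nu)$ has $\mathbb E\epsilon_j\le5\eta$.

Put $A=(A_1,Y^j)$ and $y=Y_{j+1}$. The length $a$ of $A$ satisfies $2s\le a\le3\nu$. The two laws in the definition of $\epsilon_j$ are within total variation $\sqrt{2\epsilon_j}$. Hence
$$\mathrm{TV}\big(P_{A,x,y},\,P_AP_{x|A}P_{y|A}\big)\le\sqrt{10\eta}.\tag{1}$$
Moreover, $\imath(x;Y^j|A_1)\le\xi_s+k$ outside an event of probability $e^{-k}$. So
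$$\Pr\{P(x|A)>e^{2k}P(x|A_1)\}\le4\eta.\tag{2}$$
By exchangeability, (1) and (2) hold for every block $A$ of length $a$, every sub-block $A_1$ of length $s$, and all distinct coordinates $x,y$ outside $A$.

For such a block $A$, let $A_1$ and $A_2$ be its first two consecutive sub-blocks of length $s$. Define a kernel $\kappa(\cdot|A)$ by drawing $v\sim P(\cdot|A)$ and *censoring* it: replace $v$ by a new letter $\bot$ if $P(v|A)>e^{2k}\min_iP(v|A_i)$. By (2), censoring has probability at most $8\eta$. Let $\tilde P(\cdot|A_i)$ be the equal mixture of $P(\cdot|A_i)$ and the point mass at $\bot$. Then
$$\kappa(\cdot|A)\le e^{3k}\tilde P(\cdot|A_i),\qquad i=1,2.\tag{3}$$

**Step 2: the coupling.** Now choose disjoint blocks $A,A'$ in the left half and $B,G$ in the right half. The first three have length $a$, and $G$ has length $b$. Put
$$\lambda=\imath(A;G|B).$$
Let $\Lambda=\max\{0,\lceil\lambda\rceil\}$ if $\lambda\le2k^2$, and $\Lambda=\infty$ otherwise. Then $H(\Lambda)=O(\ln k)$. Since $\lambda\preceq\imath(Z^{\mathrm L};Z^{\mathrm R})$, we also have $\Pr\{\Lambda=\infty\}\le\eta+o(1)$.

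Put $m_l=1+\lfloor l/(12k)\rfloor$ for finite $l$, and $m_\infty=1$. Given $Z$, draw independently

- $w_1,w_2,\dots$ from $\kappa(\cdot|A)$;
- $r$ uniformly from $\{0,\dots,m_\Lambda-1\}$;
- $t$ uniformly from $\{0,\dots,b-1\}$.

Set $W=(\Lambda,r,w^r)$, $B_t=(B,G^t)$ and $\Gamma=(t,B_t,W)$. Draw $A^*$ from the conditional law of $A$ given $\Gamma$, independently of everything else given $\Gamma$.

Let $z$ begin with $A^*$, and let $z'$ begin with $(A,B_t)$. Both prefixes have length at most $N$. Complete the two tuples independently, using the conditional laws under $P$. For fixed $t$, both prefixes have the correct marginal laws. We thus obtain a coupling $Q_t=\phi_t\cdot(P\otimes P)$, with
$$\ln\phi_t=\imath(A^*;A,B_t)$$
computed for that $t$. Let $Q$ and $\phi$ be the averages of $Q_t$ and $\phi_t$ over $t$.

**Step 3: property 1.** For finite $l$, the chain rule in both indices, data processing and Lemma 3(b) give
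$$I(w_{r+1};G_{t+1}|\Gamma,\Lambda=l)=\frac{I(w^{m_l};G|B,\Lambda=l)}{m_lb}\le\frac{I(A;G|B,\Lambda=l)}{m_lb}\le\frac{12k-\ln\Pr\{\Lambda=l\}}{b}.\tag{4}$$
Let $x^*=z_{N+1}\sim P(\cdot|A^*)$, and let $w^*$ be its censored version relative to $A^*$. Given $\Gamma$, the variable $w^*$ has the same law as $w_{r+1}$ and is independent of $G_{t+1}$. We pass from $(Z_1,Z_2)$ to $(z_{N+1},z'_{N+1})$ in four moves, bounding the total variation of each.

- The move to $(w_{r+1},G_{t+1})$ costs at most $\sqrt{10\eta}+8\eta$, by (1) and censoring.
- The move to $(w^*,G_{t+1})$ costs at most $\Pr\{\Lambda=\infty\}+\sqrt{(12k+H(\Lambda))/(2b)}\le\eta+\sqrt\eta+o(1)$, by (4) and Pinsker's inequality.
- The move to $(x^*,G_{t+1})$ costs at most $8\eta$.
- The move to $(x^*,z'_{N+1})$ costs $o(1)$. Indeed, given $(A,\Gamma,A^*,x^*)$, the coordinate $G_{t+1}$ has its conditional law given $(A,B_t,\Lambda)$, while $z'_{N+1}$ has law $P(\cdot|A,B_t)$. The mean divergence between these laws is $b^{-1}\sum_tI(\Lambda;G_{t+1}|A,B_t)\le H(\Lambda)/b$.

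The total is at most $17\eta+5\sqrt\eta+o(1)<\delta$.

**Step 4: property 2.** Information densities in this step are computed with $t$ fixed. Since $\mathbb E_{Q_t}[\phi/\phi_t]\le1$,
$$\ln\phi\preceq\ln\phi_t\preceq\imath(A^*;A,B_t,W)=\imath(A^*;B_t,W).$$
The last variable has the same law as $\imath(A;B_t,W)$. It therefore suffices to show that $\imath(A;B_t,W)\le\ell+O(k)$ with probability at least $0.3$.

The chain rule gives
$$\imath(A;W|B_t)=\imath(A_1;W|B_t)+\imath(A;W|A_1,B_t),$$
$$\imath(A_1;W|B_t)\preceq\imath(A_1;A_2,W|B_t)\preceq\imath(A_1;A_2|B_t)+\imath(A;W|A_2,B_t).$$
Next, $P(W|A,B_t)\le\prod_{j\le r}\kappa(w_j|A)$. Apply Lemma 3(a) to $P(W|A_i,B_t)$, with the comparison law that chooses $(\Lambda,r)$ uniformly among its $O(k^3)$ values and then draws $w^r$ i.i.d. from $\tilde P(\cdot|A_i)$. With (3), this yields
$$\imath(A;W|A_i,B_t)\preceq3kr\preceq\lambda/4,\qquad i=1,2.$$
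Since $\imath(A;B_t)\preceq\imath(A;B,G)$, we conclude that
$$\imath(A;B_t,W)\preceq\imath(A;B,G)+\lambda/2+\imath(A_1;A_2|B_t).\tag{5}$$

To bound the last term, put $u=200\nu$, so that $b=500u$. For $t\le b-u$, let $\zeta_t=\imath(A;G_{t+1},\dots,G_{t+u}|B_t)$. This window of $G$ contains $200$ disjoint blocks of length $s$. Together with $A_2$, they give $201$ exchangeable values of $\imath(A_1;\,\cdot\,|B_t)$. The value at $A_2$ is the strict maximum with probability at most $1/201$, and each of the other values is $\preceq\zeta_t$.

Condition on the residue of $t$ modulo $u$, which leaves $500$ equally likely values of $t$. At most one of them exceeds $b-u$. Any two of the others have disjoint windows, so they satisfy $\zeta_t+\zeta_{t'}\preceq\lambda$. Outside an event of probability $o(1)$, at most one of them therefore has $\zeta_t>\lambda/2+O(k)$. Since $1/201+2/500<0.01$, inequality (5) shows that with probability at least $0.99$,
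$$\imath(A;B_t,W)\le\imath(A;B,G)+\lambda+O(k).\tag{6}$$

Finally, the triple $\big(\imath(A;G|B),\ \imath(A';G|A),\ \imath(B;G|A')\big)$ has a cyclically invariant law. Some entry is always at most its cyclic successor, so $\lambda\le\imath(A';G|A)$ with probability at least $1/3$. Moreover,
$$\imath(A;B,G)+\imath(A';G|A)\preceq\imath(A,A';B,G)\preceq\imath(Z^{\mathrm L};Z^{\mathrm R}).$$
With (6), the required bound holds with probability at least $1/3-0.01-\eta-o(1)>0.3$. ∎

### C. Proof of Lemma 2

Take $\beta$ and $C_0$ from Lemma 4, and put
$$C_1=C_0+4,\qquad\ell=\ln M-(C_0+2)k.$$
If $M\le e^{C_1k}$, list every hypothesis. Otherwise $0\le\ell\le k^2$.

The rule observes a finite binary matrix. Randomized rules form a compact convex set, and the success probability is bilinear in the rule and in the joint law of the matrix and the true hypothesis $h$. By the minimax theorem, it suffices to treat a verifiable family drawn from a known, finitely supported distribution. All probabilities below include this draw.

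**Step 1: an anonymous pool.** Choose $M_0=\lfloor M/2\rfloor$ *reference* hypotheses at random, in random order. With probability at least $1/2$, $h$ is not among them. Condition on this event from now on.

Pool the $2N$ training symbols of each reference, the first $N$ training symbols of every other hypothesis, and the $N$ test symbols. Give the pooled symbols the *names* $1,2,\dots$ in uniformly random order. For distinct names $u,v$, let $T(u,v)$ be the value of the verifier on the corresponding symbols, and set $T(v,v)=0$. Define the following tuples of names.

- $Z^{(j)}$ is the $2N$-tuple of the $j$th reference.
- $X_m$ is the $N$-tuple of a nonreference hypothesis $m$.
- $Y$ is the test tuple, and $Z=(X_h,Y)$.
- $U=X_m$ for a uniformly chosen nonreference $m\ne h$.

Jointly with $U$ and the array $T(\cdot,\cdot)$, the law of $Z^{(1)},\dots,Z^{(M_0)},Z$ is invariant under permuting these tuples. It is also invariant under permuting the entries of any one of them.

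Give each name an independent uniform time in $[0,1]$, and let $\mathcal V_t$ be the set of names with time at most $t$. Define
$$S_{t,r}=\big(\mathcal V_t,\ T|_{\mathcal V_t\times\mathcal V_t},\ Z^{(1)},\dots,Z^{(r)}\big).$$
The rule can compute $S_{t,r}$ without knowing $h$.

Put $\rho=k^{-4}$. Let $t$ range over $\{1-j\rho:1\le j\le\gamma/\rho\}$, and let $0\le r<M_0/2$. Both $H(Z)$ and $H(U)$ are at most $2N\ln(2NM)=O(k^3)$. Given $S_{t+\rho,r}$, the variable $S_{t,r}$ arises by independent random deletion of names. Therefore
$$I(Z;S_{t+\rho,r}|S_{t,r})=H(Z|S_{t,r})-H(Z|S_{t+\rho,r}),$$
which telescopes over $t$. Similarly, $I(Z;Z^{(r+1)}|S_{t,r})$ and $I(U;Z^{(r+1)}|S_{t,r})$ telescope over $r$ at any fixed time. By averaging and Markov's inequality, we can fix $t$ and $r$ so that, with $S=S_{t,r}$, $S^+=S_{t+\rho,r}$ and $Z'=Z^{(r+1)}$,
$$I(Z;S^+|S)=o(1),\tag{7}$$
$$I(Z;Z'|S)+I(Z;Z'|S^+)+I(U;Z|S)=O(k^3/M).\tag{8}$$
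For the last term we used the symmetry between $Z$ and $Z'$.

Let $P_S$ and $P_{S^+}$ be the conditional laws of $Z$, which are also those of $Z'$. They are exchangeable. At least $M/4$ unrevealed tuples have conditional law $P_S$, and their entries are disjoint. Hence, for every name $v$,
$$P_S(Z_{N+1}=v)\le4/M.\tag{9}$$

**Step 2: the decoder.** We claim that
$$\Pr\{\imath(Z^{\mathrm L};Z^{\mathrm R}|S)>\ell\}\ge\gamma\eta.\tag{10}$$
Granting this, list the nonreference hypotheses $m$ for which
$$P_{Z|S}(X_m,Y)>e^{\ell-k}P_{U|S}(X_m)\,P_{Z^{\mathrm R}|S}(Y).$$
By (10) and Lemma 3(a), $h$ is listed with probability at least $\gamma\eta-e^{-k}$.

If $U$ and $Z$ were independent given $S$, the tuple $U$ would pass this test with probability at most $e^{k-\ell}$. By (8) and Lemma 3(c), it passes with probability at most $2e^{k-\ell}+O(k^3/M)$. The expected number of false entries is thus at most $2e^{(C_0+3)k}+O(k^3)$. Output the empty list if there are more than $e^{C_1k}$ entries, which has probability $o(1)$. This proves the lemma with $c_1=\gamma\eta/4$.

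It remains to prove (10). Suppose that it fails.

**Step 3: a weight on pairs.** With probability at least $1-\gamma$, the law $P_S$ satisfies the hypothesis of Lemma 4. For such $S$, let $\phi_S$ be the resulting density. For other $S$, put $\phi_S=1$.

Call $z^{\mathrm L}$ *safe* if $P_S(Z_{N+1}\notin\mathcal V_t\mid z^{\mathrm L})\le(1-t)/\delta$. By Markov's inequality, $Z^{\mathrm L}$ is safe with probability at least $1-\delta$. Define
$$\psi(z^{\mathrm L},z'^{\mathrm L})=\phi_S\cdot\mathbf 1\{\phi_S\le Me^{-2k}\}\cdot\mathbf 1\{z^{\mathrm L},z'^{\mathrm L}\text{ safe}\}.$$
Put $F=\mathcal V_{t+\rho}\setminus\mathcal V_t$, $x=Z_{N+1}$, $y=Z'_{N+1}$, and
$$\Delta=\mathbb E\big[\psi(Z^{\mathrm L},Z'^{\mathrm L})\,T(x,y)\,\mathbf 1\{x,y\in F\}\big].$$
Let $\tilde{\mathbb E}$ denote expectation when, given $(S,S^+)$, the tuples $Z,Z'$ are instead drawn independently from $P_{S^+}$. Let $\tilde\Delta$ be the corresponding value of $\Delta$. We bound $\tilde\Delta$ from both sides.

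**Step 4: the upper bound.** When $x,y\in F$, the side information $S$ contains no verifier value involving them. Condition on the family, the chosen hypotheses, all names and times, and all symbols except the two named $x$ and $y$. This determines $\psi\mathbf 1\{x,y\in F\}$. The two symbols remain independent draws from different hypotheses, so
$$\Delta\le\gamma\,\mathbb E[\psi\mathbf 1\{x,y\in F\}]=\frac{\gamma\rho^2}{(1-t)^2}\,\mathbb E[\psi\mathbf 1\{x,y\notin\mathcal V_t\}].$$
If $Z,Z'$ were independent given $S$, safety would bound the last expectation by $(1-t)^2/\delta^2$. By (8), Lemma 3(c) and $\rho\le1-t$,
$$\Delta\le2\gamma\rho^2/\delta^2+O(k^3e^{-2k}).$$
Since $S-S^+-(Z,Z')$ is a Markov chain, a second application of (8) and Lemma 3(c) gives
$$\tilde\Delta\le2\Delta+O(k^3e^{-2k})\le(0.004+o(1))\rho^2.\tag{11}$$

**Step 5: the lower bound.** For $v\in\mathcal V_{t+\rho}$, let $\mu_z(v)=P_{S^+}(Z_{N+1}=v\mid z^{\mathrm L})$ if this value is at most $e^{-k}$, and let $\mu_z(v)=0$ otherwise. Put
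$$g_F=\sum_{u,v\in F}\mu_Z(u)\mu_{Z'}(v)T(u,v),$$
and let $g$ be the same sum over $\mathcal V_{t+\rho}$. Averaging over $x$ and $y$ shows that $\tilde\Delta\ge\tilde{\mathbb E}[\psi g_F]$.

Given $(S^+,Z,Z')$, each name of $\mathcal V_{t+\rho}$ lies in $F$ independently, with probability $\rho/(t+\rho)\ge\rho$. So $g_F$ has conditional mean at least $\rho^2g$. Changing the membership of $v$ changes $g_F$ by at most $c_v=\mu_Z(v)+\mu_{Z'}(v)$, and $\sum_vc_v^2\le4e^{-k}$.

McDiarmid's inequality [23] bounds the probability that such a function falls $\epsilon$ below its mean by $\exp(-2\epsilon^2/\sum_vc_v^2)$. Thus $g_F<\rho^2(g-\delta)$ has conditional probability at most $\exp(-\rho^4\delta^2e^k/2)\le1/M$. As $\psi\le Me^{-2k}$,
$$\tilde\Delta\ge\rho^2\big(\tilde{\mathbb E}[\psi\,(g-\delta)^+]-e^{-2k}\big).\tag{12}$$

Let $\psi'$ equal $\psi$ when both left halves satisfy $P_{S^+}(\cdot)\le2P_S(\cdot)$, and zero otherwise. Then $\tilde{\mathbb E}\psi'\le4$, so
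$$\tilde{\mathbb E}[\psi\,(g-\delta)^+]\ge\tilde{\mathbb E}[\psi'g]-4\delta.\tag{13}$$

Call a tuple $z$ *regular* if the following hold:

- $z^{\mathrm L}$ is safe;
- the ratio $P_{S^+}/P_S$ lies in $[1/2,2]$ for each of $z$, $z^{\mathrm L}$ and $(z^{\mathrm L},z_{N+1})$;
- $P_S(z_{N+1}|z^{\mathrm L})\le4e^{-2k}$.

A regular tuple has $P_{S^+}(z_{N+1}|z^{\mathrm L})\le16e^{-2k}\le e^{-k}$.

Under the true law, the first condition fails with probability at most $\delta$. The second fails with probability $o(1)$, by (7) and Pinsker's inequality. For the third, the failure of (10) and Lemma 3(a) give $\imath(Z_{N+1};Z^{\mathrm L}|S)\le\ell+k$ outside an event of probability $\gamma\eta+e^{-k}$. In that case (9) gives
$$P_S(Z_{N+1}|Z^{\mathrm L})\le4e^{\ell+k}/M\le4e^{-2k}.$$

Now let $Q$ be the law obtained by drawing $(S,S^+)$ from its true law and then $(z,z')$ from $\phi_S\cdot(P_S\otimes P_S)$. By (7), the laws of $(S,S^+,z)$ and $(S,S^+,z')$ under $Q$ are within total variation $o(1)$ of the true law of $(S,S^+,Z)$. Let $\mathcal E$ be the event that

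- both tuples are regular;
- $\phi_S\le Me^{-2k}=e^{\ell+C_0k}$;
- $z_{N+1},z'_{N+1}\in\mathcal V_t$ and $T(z_{N+1},z'_{N+1})=1$.

The last condition depends only on $S$ and two names, and the true pair $(Z_1,Z_2)$ satisfies it with probability at least $1-3\gamma$. The two properties in Lemma 4 therefore give
$$Q(\mathcal E)\ge\tfrac14(1-\gamma)-(\delta+4\gamma)-2(\delta+\gamma\eta)-o(1)\ge0.24.$$

Write $\tilde{\mathbb E}[\psi'g]$ as the expectation of a sum over full tuples $z,z'$. Each pair in $\mathcal E$ contributes $\phi_SP_{S^+}(z)P_{S^+}(z')\ge\frac14\phi_SP_S(z)P_S(z')$, and all other terms are nonnegative. Hence $\tilde{\mathbb E}[\psi'g]\ge0.06$. By (12) and (13), $\tilde\Delta\ge0.05\rho^2$, which contradicts (11). This proves (10) and the lemma. ∎

### D. Proof of Theorem 2

Call two nonblank samples $(u,v)$ and $(u',v')$ *compatible* if they have the same dimension and $u\cdot v'=v\cdot u'$. For samples from $p_A$ and $p_{A'}$ of the same dimension, this condition reads $u^{\mathsf T}(A'-A)u'=0$. It always holds if $A=A'$, and it fails with probability at least $1/4$ otherwise.

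With length $O(1/\theta)$, the test sequence and the first training sequence both contain ten nonblank samples with probability at least $0.9$. Pair these samples, and declare the first hypothesis exactly when all ten pairs are compatible. The error is at most $0.1+(3/4)^{10}<1/3$. Conversely, a blank test sequence carries no information, so $\frac12(1-n_2\theta)\le\frac13$. Hence $n_2=\Theta(1/\theta)$.

Now let $d=\lceil\sqrt{6\log_2M}\rceil$. There are at least $M^3$ symmetric $d\times d$ matrices. Draw $A_1,\dots,A_M$ independently and uniformly among them. They are distinct, and so form an instance, with probability at least $1-1/(2M)$.

One sample carries at most $\theta d$ bits about its matrix, because the blank indicator and $u$ are independent of the matrix. Let $\mathbf X=(\mathbf x_1,\dots,\mathbf x_M)$ be the training data and $\mathbf y$ the test sequence. Each of $\mathbf X$ and $\mathbf y$ is independent of $h$. Given $h=1$, the variables $\mathbf x_1-A_1-\mathbf y$ form a Markov chain. In bits,
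$$I(h;\mathbf X,\mathbf y)\le I(\mathbf X;\mathbf y|h)=I(\mathbf x_1;\mathbf y|h=1)\le\theta d\min(n,n').$$
By Fano's inequality, the error averaged over the matrices is at least $1-(\theta d\min(n,n')+1)/\log_2M$. Excluding repeated matrices costs at most $1/(2M)\le1/\log_2M$, which gives the stated bound.

For $M\ge64$ and $n'=n$, the requirement $P_e\le1/3$ thus forces $\theta dn\ge\frac13\log_2M$, so $n^*(M)=\Omega(n_2\sqrt{\ln M})$. For smaller $M$, use $n^*(M)\ge n_2$. Corollary 1 gives the matching upper bound. ∎
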